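# A sharp row-sum bound for unique ergodicity in non-leaky avalanche networks with inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting neural assemblies from connectivity presupposes that connectivity determines their statistics. Schünemann, Ernst and Kesseböhmer established this for generic excitatory Eurich–Herrmann–Ernst networks, and named inhibition as the main obstacle to extending their theory. We determine how far their ergodicity theorem extends in terms of the total synaptic weight per unit. We consider signed weights and potentials without a lower cutoff, with each unit firing at most once per avalanche. If the predicted rates are positive, the input is non-resonant and all absolute row sums of the coupling matrix are below one, we prove that the equilibrium is unique. We then construct an open set of networks, driven through a single unit, that have two equilibria with identical firing rates and different assembly distributions. These networks obey Dale's law, their absolute coupling matrix has spectral radius below one, and all but two of their synapses are arbitrarily weak. A variant with self-excitation has absolute row sums below $1+\varepsilon$. The constant one is therefore optimal, and the row-sum condition cannot be replaced by the spectral one. The spectral condition does suffice when every unit is driven and the input increments are small.

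## I. INTRODUCTION

Spontaneous cortical activity is organized in avalanches of spikes [2], each of which briefly binds a set of neurons into an assembly. A structural theory of these events aims to compute from the synaptic weights how often each assembly appears. This is possible only if the long-term frequencies do not depend on the initial state.

Schünemann, Ernst and Kesseböhmer [1] carried out this programme for the Eurich–Herrmann–Ernst (EHE) model [3] with arbitrary non-negative weights. They conjugated the dynamics on its attractor to a random translation of a torus. They then proved unique ergodicity for almost all weights, provided the input increment is irrational and every unit can be reached from a driven one. Their discussion points to eigenvalues below one as the natural range of the torus description. It also notes that strong mutual inhibition can destroy ergodicity by silencing one population, and it leaves the theory with inhibition open.

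Related models suggest two possible answers. For Lipschitz nonlinear Hawkes processes, signs do not matter once the matrix of absolute interaction strengths has spectral radius below one [4]. For non-leaky neurons with inhibition, ergodicity has been studied with random resets or continuously distributed noise acting on every neuron [5–7]. Neither approach applies to the EHE model, whose thresholds are sharp and whose input may reach only one unit.

The closest deterministic results concern piecewise translations with a torus factor. Their invariant sets cover the torus an integer number of times [9, 10]. This multiplicity is known to be one in special cases, such as error diffusion on acute simplices [8].

Here we show that the theorem of [1] survives arbitrary signs as long as all units remain active and the absolute row sums stay below one. We then construct networks showing that this bound cannot be raised. In these networks no unit is silenced and the spectral condition of [4] holds. Their equilibria have the same rates and differ in which units fire together.

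Section II introduces the model. Section III states the ergodicity theorem and Section IV the counterexample. Section V discusses their scope. All proofs are in the Appendix.

## II. MODEL STRUCTURE AND DYNAMICS WITH SIGNED WEIGHTS

Each unit $i\in[N]=\{1,\dots,N\}$ has a potential $u_i$ and threshold $1$. A spike of unit $j$ subtracts $1$ from $u_j$ and adds $w_{ij}\in\mathbb R$ to each $u_i$. Potentials are not clipped from below, so the state space is $C=(-\infty,1)^N$.

At each time step a unit $k$, drawn independently with probability $p_k$, receives the input $u_0>0$. All units at or above threshold then fire simultaneously, and this is repeated until none is left. The successive sets of firing units are the *generations* of the avalanche, and their union is its *assembly*. We denote the resulting state by $T_k(u)$ and the set of driven units by $L=\{k:p_k>0\}$.

Write $W=W^+-W^-$ for the decomposition into excitation and inhibition, and put $|W|=W^++W^-$. Vector inequalities are componentwise, $\rho$ is the spectral radius, and $\|\cdot\|$ is the maximum norm. Thus $\|W\|=\max_i\sum_j|w_{ij}|$. We always assume
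$$u_0+\|W^+\|<1\qquad\text{and}\qquad\rho(|W|)<1. \tag{1}$$

The first inequality is the condition of [1], applied to the excitatory weights. The first unit to fire twice in an avalanche would do so from a potential below $u_0+\|W^+\|<1$, which is impossible. Hence each unit fires at most once, there are at most $N$ generations, and potentials stay below $2$.

By the second inequality, $M=(\mathrm{Id}-W)^{-1}$ exists. As in [1], the *phase* $\pi(u)=Mu \bmod \mathbb Z^N\in\mathbb T^N$ is unaffected by spikes, so
$$\pi(T_ku)=\pi(u)+g_k,\qquad g_k=u_0Me_k. \tag{2}$$
The network is *non-resonant* if no $a\in\mathbb Z^N\setminus\{0\}$ satisfies $a\cdot g_k\in\mathbb Z$ for all $k\in L$. This is the ergodicity criterion for the torus system in [1].

An *equilibrium* is an invariant probability measure of the skew product $T(\mathbf k,u)=(\sigma\mathbf k,T_{k_1}u)$ whose input marginal is the Bernoulli measure $\mathbb B_p$. Here $\sigma$ shifts the input sequence $\mathbf k$. The vector of spike counts over $t$ steps equals
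$$g_{k_1}+\dots+g_{k_t}+M\big(u^{(0)}-u^{(t)}\big). \tag{3}$$
Every equilibrium therefore has the firing rates $r=u_0Mp$, and the condition $r>0$ says that all units are active.

## III. UNIQUE ERGODICITY IN THE PRESENCE OF INHIBITION

### A. Absolute row sums below one guarantee a unique equilibrium

**Theorem 1.** *Assume (1), non-resonance and $r>0$. Suppose that*

*(a) $\|W\|<1$, or*

*(b) every unit is driven and $u_0(\mathrm{Id}-|W|)^{-1}\mathbf 1<\mathbf 1$.*

*Then the following hold.*

1. *There is exactly one equilibrium. It is ergodic and has the form $\mathbb B_p\times\mathbf P$, where $\mathbf P$ has a density $f$ with $\sum_{a\in\mathbb Z^N}f(u+M^{-1}a)=\det M$ almost everywhere.*
2. *Two states with the same phase, given the same input, almost surely coincide from some time on.*
3. *If only one unit is driven, $\mathbf P$ is uniform on a finite union $D$ of boxes. The set $D$ contains exactly one state of each phase and absorbs every orbit.*

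Non-resonance is generic for signed weights, as it is in [1]. A *sign pattern* specifies which weights are positive, negative or zero. "Open" and "almost every" refer to the non-zero weights.

**Proposition 2.** *Let $u_0$ be irrational, and fix a sign pattern in which every unit can be reached from $L$ by a directed path. Then almost every $W$ with this pattern that satisfies (1) is non-resonant.*

For $W\ge0$, condition (a) follows from (1), and reachability gives $r>0$. These two statements therefore contain the generic unique ergodicity proved in [1].

### B. A fixed point argument replaces monotonicity

With inhibition, the order of spikes matters, and the explicit attractor of [1] is no longer available. We instead compare the spike counts of different states with nearly the same phase.

Suppose these counts differ by at most an integer $K\ge1$. Under (a), the peak cumulative inputs then differ by strictly less than $K$. This margin allows us to approximate the discontinuous peak inputs by a continuous function. Brouwer's theorem then provides a phase at which all units round favourably at once, and there the discrepancy drops to $K-1$. A suitable input sequence steers every phase through this region, and induction brings the discrepancy to zero.

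## IV. NETWORKS WHOSE ASSEMBLIES ARE NOT DETERMINED BY THEIR WEIGHTS

### A. Two strong inhibitory synapses can break unique ergodicity

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are a sign pattern and a non-empty, bounded, open set $\mathcal W$ of matrices with this pattern that have the following properties. The outgoing weights of each unit have one sign (Dale's law). One unit is driven, and all units can be reached from it. For every $W\in\mathcal W$ and every $u_0\in(0,1-\varepsilon]$:*

1. *Condition (1) holds and $r>0$.*
2. *After deleting two inhibitory synapses, all absolute row sums are below $\varepsilon$.*
3. *There are exactly three directed cycles, and the product of the weights along each has modulus below $\varepsilon$.*
4. *There are two equilibria $\mathbb B_p\times\mathbf P_0$ and $\mathbb B_p\times\mathbf P_1$, with $\mathbf P_0,\mathbf P_1$ absolutely continuous and of bounded support. A specified pair of units belongs to the same assembly with probability zero under the first and with positive probability under the second.*

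Rescaling the potentials moves this example to the boundary of Theorem 1(a).

**Corollary 4.** *There is a sign pattern with positive self-couplings, reachable from one driven unit, with the following property. For every $\varepsilon>0$ and all sufficiently small $u_0$, conclusions 1 and 4 of Theorem 3 hold on a non-empty open set of matrices with*
$$\|W\|<1+\varepsilon\qquad\text{and}\qquad\|W^-\|<\varepsilon.$$

For irrational $u_0$, almost all of these networks are non-resonant by Proposition 2. The constant in Theorem 1(a) therefore cannot be increased, even in a statement about almost all weights.

### B. The memory is stored in a skipped spike

One unit of the example fires about once per cycle of an internal clock, and adds an extra spike every $Q$ cycles. In the first equilibrium this is all it does. In the second, it adds a spike about eight cycles early, skips one about three cycles later, and then adds the regular extra spike. Its rate is the same in both cases.

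A delay line returns this pattern to the unit one and two periods later. The feedback is weak, but it arrives when the unit is close to threshold, so it regenerates the pattern. One strong synapse generates the timing signals of the delay line, and the other writes into it. A read-out unit converts the skipped spike into an assembly that otherwise never occurs.

## V. DISCUSSION

*Scope of the results.* For active, non-resonant networks with an arbitrary set of driven units, one is the exact row-sum bound for unique ergodicity. The counterexample has a single driven unit, a case covered by the theory of [1], so its input is deterministic. It works for arbitrarily small $u_0$. By Theorem 1(b), a fixed network with that property must leave some units undriven.

*Relation to tilings.* With one driven unit, Theorem 1 shows that the inhabited region of [1] persists as a single lattice tile. In the non-resonant examples of Theorem 3, both equilibria have uniformly distributed phases, so no single tile carries both. This does not settle the multiplicity question in [9], which concerns maps with the minimal number of pieces.

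*Implications for ensemble codes.* The example stores one bit indefinitely and needs no exact tuning of its weights. The bit can be read from assembly statistics but not from mean rates.

*Perspectives.* Theorem 1 makes assembly probabilities well defined under inhibition, but gives no closed formula for them. The cycles in Theorem 3 are weak but long, so $\rho(|W|)$ is close to one. We do not know whether a sufficiently small value of $\rho(|W|)$ forces uniqueness.

## APPENDIX

Sections A–C prove Theorem 1 and Proposition 2. Sections D and E prove Theorem 3 and Corollary 4.

### A. Spike counts and recurrence

A *word* is a finite sequence $\mathbf a=k_1\cdots k_m$ of driven units. Put $T_{\mathbf a}=T_{k_m}\circ\dots\circ T_{k_1}$ and $g(\mathbf a)=\sum_tg_{k_t}$. Pad every avalanche with empty generations to length $N$, and number all generations consecutively by $s=0,1,\dots$. Let $I(s)$ be the total external input delivered before generation $s$ fires.

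A *run* is specified by an *offset* $c\in\mathbb R^N$ and a count vector $n(0)\in\mathbb Z^N$, with initial state $u=c-M^{-1}n(0)\in C$. Each spike increases the corresponding count by one. The potentials are $x(s)-n(s)$, and because they stay below $2$,
$$x(s)=c+I(s)+Wn(s),\qquad n(s+1)=\max\{n(s),\lfloor x(s)\rfloor\}. \tag{4}$$
A state $u$ admits exactly the offsets with $\pi(c)=\pi(u)$. Replacing $(c,n)$ by $(c+M^{-1}a,\,n+a)$ with $a\in\mathbb Z^N$ describes the same trajectory.

**Lemma A1.** *Let $K\ge0$ be an integer, and suppose that $K=0$ or $\|W\|<1$. Consider two runs with the same input and with $\|c-c'\|\le(1-\|W\|)K$. Once $\|n(s)-n'(s)\|\le K$ holds, it holds forever.*

*Proof.* We have $\|x(s)-x'(s)\|\le K$. Floors and maxima preserve an integer bound on differences. ∎

Let $v=(\mathrm{Id}-|W|)^{-1}\mathbf 1\ge\mathbf 1$. Then $|W|v=v-\mathbf 1\le\varrho v$ with $\varrho=1-1/\|v\|<1$. Define
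$$V(u)=\max_i\frac{|(Mu)_i|}{v_i},\qquad Y(\mathbf a)=\min_i\frac{g(\mathbf a)_i}{v_i}.$$

**Lemma A2.** *For each $\ell$ there is $R$ such that all $u\in C$ and all words $\mathbf a$ of length $\ell$ satisfy*
$$V(T_{\mathbf a}u)\le\max\{R,\;V(u)-Y(\mathbf a)\}. \tag{5}$$

*Proof.* While the word is processed, write the potential vector as $z-Wz$. Each coordinate of $z$ varies by at most $\beta=\ell(1+\max_k\|g_k\|)$. Let $z'$ be its final value, and choose $i$ with $V':=V(T_{\mathbf a}u)=|z_i'|/v_i$.

If $z'_i\ge0$, then $z_i'<1+(Wz')_i$ gives $V'\le1+\varrho V'$.

If $z_i'<0$ and unit $i$ fired, then at that moment $z_i\ge(Wz)_i\ge-\varrho(V'+\beta)v_i$. Hence $V'\le\beta+\varrho(V'+\beta)$.

In both cases $V'$ is bounded by a constant. In the remaining case $z'_i<0$ and $z_i'=(Mu)_i+g(\mathbf a)_i$, so $V'\le V(u)-Y(\mathbf a)$. ∎

For the rest of the proof of Theorem 1, assume $r>0$ and non-resonance. By the law of large numbers we can fix $\ell$ such that $\mathbb EY>0$ for a random word of length $\ell$. Fix one word $\mathbf b$ of this length with $Y(\mathbf b)>0$. Enlarge $R$ so that the bounded set
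$$B=\{u\in C:V(u)\le R\}$$
contains a state of every phase. By (5), every bounded set $S\subset C$ satisfies $T_{\mathbf b}^jS\subseteq B$ for all large $j$.

**Lemma A3.** *Let $O\subseteq\mathbb T^N$ be open and non-empty. Every word is a prefix of a word $\mathbf a$ with $T_{\mathbf a}B\subseteq B$ and $g(\mathbf a)\in O$ modulo $\mathbb Z^N$.*

*Proof.* The closed semigroup generated by the $g_k$, $k\in L$, is a subgroup of $\mathbb T^N$. By non-resonance it is the whole torus. Extend the given word so that its translation lies in $O$. Then append $\mathbf b^j$, with $j$ large and $jg(\mathbf b)$ close to $0$ modulo $\mathbb Z^N$. ∎

### B. Existence of a synchronizing word

**Definition B1.** Let $K\ge0$ be an integer. A word has *spread $K$ over* $O\subseteq\mathbb T^N$ if there is $\delta>0$ with the following property. Any two runs of the word that start in $B$, with $\pi(c)\in O$ and $\|c-c'\|\le\delta K$, end with $\|n-n'\|\le K$.

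A word of spread $0$ over $\mathbb T^N$ merges all states of $B$ that have the same phase. We call it *synchronizing*. When $\|W\|<1$, we always take $\delta<1-\|W\|$, so that Lemma A1 applies.

The next lemma spreads a local property over the torus. Minimality is used in a similar way in [9].

**Lemma B2.** *Suppose that $K=0$ or $\|W\|<1$. If a word $\mathbf a$ has spread $K$ over a non-empty open set $O$, then some word has spread $K$ over $\mathbb T^N$.*

*Proof.* Choose a non-empty open set $O'$ and an open neighbourhood $E$ of $0$ with $O'+E\subseteq O$. Cover the torus by translates $O'-z_1,\dots,O'-z_m$. Lemma A3 gives words $\mathbf a_1,\dots,\mathbf a_m$ such that $T_{\mathbf a_j}B\subseteq B$, $g(\mathbf a_j)\in z_j+E$, and $\mathbf a_j\mathbf a$ is a prefix of $\mathbf a_{j+1}$.

Consider two runs of $\mathbf a_m\mathbf a$ that start in $B$ with $\|c-c'\|\le\delta K$. For some $j$ we have $\pi(c)+g(\mathbf a_j)\in O$. After $\mathbf a_j$ both states lie in $B$, and the input received so far can be absorbed into their offsets. After $\mathbf a_j\mathbf a$ the counts therefore differ by at most $K$. Lemma A1 preserves this bound. ∎

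**Lemma B3.** *Let $\|W\|<1$ and $K\ge1$. If a word $\mathbf a$ has spread $K$ over $\mathbb T^N$, then some word has spread $K-1$ over a non-empty open set.*

*Proof.* Consider the runs of $\mathbf a\mathbf b^j$ that start in $B$. By (3), (5) and $g(\mathbf b)>0$, we can choose $j$ so that every unit fires during the suffix $\mathbf b^j$ in all these runs. Let $X_i$ be the maximum of $x_i(s)$ over the suffix. By (4), the final count vector is $\lfloor X\rfloor$.

If two offsets differ by at most $\delta K$, the counts differ by at most $K$ throughout the suffix. Hence
$$\|X-X'\|\le(\delta+\|W\|)K=:2\gamma<K.$$

Cover $\mathbb R^N$ by a locally finite family of open cubes $E_\nu$ of side $\delta K$. Every $c$ is the offset of some run, since $\pi(B)=\mathbb T^N$. The vectors $X$ of the runs with offsets in $E_\nu$ form a non-empty set of diameter at most $2\gamma$. They all lie within $\gamma$ of the centre $m_\nu$ of their bounding box.

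Take a continuous partition of unity $(\varphi_\nu)$ subordinate to the cubes, and put $H=\sum_\nu\varphi_\nu m_\nu$. By convexity,
$$\|X-H(c)\|\le\gamma<K/2\qquad\text{for every run with offset }c. \tag{6}$$

The final states are bounded, so $\lfloor X\rfloor-Mc$ is bounded. By (6), so is $H(c)-Mc$. The continuous map
$$z\mapsto z-H(M^{-1}z)+\tfrac K2\mathbf 1$$
thus has bounded range, and Brouwer's theorem gives it a fixed point. Hence $H(c^*)=\frac K2\mathbf 1$ for some $c^*$.

By (6) and continuity, there is $\delta'>0$ such that every run with $\|c-c^*\|<2\delta'$ has $X\in(0,K)^N$. Its final counts lie in $\{0,\dots,K-1\}^N$.

Let $O=\pi(\{c:\|c-c^*\|<\delta'\})$. Given two runs with $\pi(c)\in O$ and $\|c-c'\|\le\delta'$, shift both by the same lattice vector so that $\|c-c^*\|<\delta'$. Their final counts differ by at most $K-1$. ∎

**Lemma B4.** *Under condition (b), some word has spread $0$ over a non-empty open set.*

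*Proof.* Choose $\delta>0$ with $(u_0+\delta)v<\mathbf 1$. Consider all runs that start in $B$ with $c\in(-\delta,0)^N$. Their initial counts form a finite set. Enclose it between a vector $\underline n$ and an integer vector $\bar n$ such that
$$I+W^+\bar n-W^-\underline n\le\bar n+\mathbf 1 \tag{7}$$
holds with $I=0$. The choice $\bar n=\lceil tv\rceil$ works for large $t$, since $v-W^+v\ge\mathbf 1$. As long as (7) holds, we have $x<\bar n+\mathbf 1$, so the counts remain between $\underline n$ and $\bar n$.

Append letters, preserving (7), until its left side exceeds $\bar n+(1-u_0)\mathbf 1$. This is possible because every unit is driven. Put $K=\bar n-\underline n$. After the last avalanche, every run satisfies
$$n+\mathbf 1>x>\bar n+(1-u_0-\delta)\mathbf 1-|W|K.$$
We may therefore raise $\underline n$ so that $K$ is replaced by $\min\{K,(u_0+\delta)\mathbf 1+|W|K\}$. This preserves (7).

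After $j$ such rounds, the gap is at most $(u_0+\delta)v+|W|^jK$, where $K$ is the initial gap. For large $j$ this is less than $\mathbf 1$, and all runs end with $n=\bar n$. ∎

**Proposition B5.** *Under (a) or (b) there is a synchronizing word.*

*Proof.* Under (b), combine Lemmas B4 and B2. Under (a), the empty word has spread $K$ over $\mathbb T^N$ for large $K$. Indeed, $n-n'=M(c-c')-M(u-u')$, the set $B$ is bounded, and we may take $\delta\le1/(2\|M\|)$. Now apply Lemmas B3 and B2 alternately until $K=0$. ∎

### C. Relative unique ergodicity

The passage from a synchronizing word to uniqueness follows the backward coupling methods of [11–13].

*Proof of Theorem 1.* Extend a synchronizing word to a word $\mathbf a_*$ whose length is a multiple of $\ell$. Cut a two-sided Bernoulli input into blocks of length $\ell$, and let $Y_j$ be the value of $Y$ on block $j$. Call $j$ a *renewal* if

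- $Y_i+\dots+Y_{j-1}\ge0$ for all $i<j$, and
- the input from block $j$ on begins with $\mathbf a_*$.

The first event has positive probability because $\mathbb EY>0$. The second has positive probability and is independent of the first. By ergodicity of the shift, renewals almost surely occur arbitrarily far in both time directions. At a renewal $j$, iterating (5) gives
$$V\big(u^{(j\ell)}\big)\le\max\big\{R,\;V\big(u^{(i\ell)}\big)-(Y_i+\dots+Y_{j-1})\big\}\qquad(i<j). \tag{8}$$

*Merging.* Take $i=0$ and a sufficiently late renewal. Both trajectories are then in $B$, and $\mathbf a_*$ merges them. This proves assertion 2.

*Existence.* Take the last renewal whose copy of $\mathbf a_*$ ends by time $0$. For a trajectory that is in $B$ at this renewal, the state at time $0$ is a measurable function $\Psi_{\mathbf k}(z)$ of the past input and of its phase $z$ at time $0$. Let $S$ be bounded. By (8), for all sufficiently large $m$, depending on $\mathbf k$ and $S$, this applies to every trajectory that is in $S$ at time $-m\ell$.

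Let $\mathbf P$ be the law of $\Psi_{\mathbf k}(z)$, with $z$ uniform and independent of $\mathbf k$. Start the Markov chain from any law with uniform phase. Its phase remains uniform and independent of the input, so its law after $m\ell$ steps converges to $\mathbf P$ in total variation. Applying this both to such a law and to its image after one step shows that $\mathbf P$ is stationary.

*Uniqueness.* Extend any equilibrium to a two-sided stationary process $(k_t,u^{(t)})$, and put $z=\pi(u^{(0)})$. The variables $u^{(-m\ell)}$ are tight, so $u^{(0)}=\Psi_{\mathbf k}(z)$ almost surely. It remains to show that $z$ is uniform and independent of the whole input.

Let $\zeta$ be a non-trivial character of $\mathbb T^N$, and let $\varphi$ be a function of finitely many letters. Put $\xi_t=\varphi(\sigma^t\mathbf k)\,\zeta(g_{k_1}+\dots+g_{k_t})$. Stationarity and (2) give
$$\mathbb E[\varphi\,\zeta(z)]=\mathbb E\Big[\zeta(z)\,\frac1m\sum_{t<m}\xi_t\Big].$$
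The correlation $\mathbb E[\xi_{t+s}\bar\xi_t]$ depends only on $s$. For large $s$ it is geometric with ratio $\gamma=\sum_kp_k\zeta(g_k)$. We have $|\gamma|\le1$, and non-resonance gives $\gamma\ne1$. The correlations thus have bounded partial sums, so the average of the $\xi_t$ tends to zero in $L^2$. Hence $\mathbb E[\varphi\,\zeta(z)]=0$, as required.

Conditioning the equilibrium on an invariant set of positive measure gives another equilibrium, because $\mathbb B_p$ is ergodic. Uniqueness therefore implies ergodicity. Since $\pi$ maps $\mathbf P$ to Lebesgue measure, $\mathbf P$ is absolutely continuous and its density has the stated lattice sum. This proves assertion 1.

*One driven unit.* Let $L=\{k\}$ and $D=T_{\mathbf a_*}B$. This set contains exactly one state of each phase. From $T_k^\ell B\subseteq B$ we get $T_k^\ell D\subseteq D$, and comparing phases gives equality. Every bounded set is mapped into $D$ by $T_k^{j\ell}$ for large $j$. Hence $T_kD=T_k^{j\ell}(T_kD)\subseteq D$, and $T_k$ is a bijection of $D$.

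For a bounded box $S$ with $B\subseteq S\subseteq C$ and large $j$, we have $D=T_k^{j\ell}S$, which is a finite union of boxes. A bijective piecewise translation preserves Lebesgue measure, so assertion 3 follows from uniqueness. ∎

*Proof of Proposition 2.* Fix $a\in\mathbb Z^N\setminus\{0\}$ and a unit $i$ with $a_i\ne0$. The functions $f_k(W)=u_0\,a\cdot Me_k$ are rational in the non-zero weights. Their expansions at $W=0$ are sums over walks starting at $k$.

If $i\in L$, then $f_i$ is either non-constant or equal to the irrational number $u_0a_i$. If $i\notin L$, take a simple path from some $k\in L$ to $i$. No other walk from $k$ uses exactly these edges, so its monomial has coefficient $u_0a_i$ in $f_k$. Thus $f_k$ is non-constant.

In either case some $f_k$ with $k\in L$ takes integer values only on a null set. There are countably many vectors $a$. ∎

### D. A bistable recursion

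The recursion below sustains a localized pattern by short-range positive and longer-range negative feedback. This mechanism is borrowed from neural field theory [14].

Fix $Q_0\ge100$ with $Q_0-\frac12\in\mathbb Z$, and put
$$h=\frac8{Q_0+8},\qquad q_1=Q_0-\tfrac12,\qquad q_2=Q_0+\tfrac12,\qquad q_3=2Q_0-5.$$
For $|Q-Q_0|\le0.01$ and arbitrary errors $|\epsilon_m|\le0.01/Q_0$, consider
$$y_m=\Big\lfloor(1-h)\frac mQ+h\big(1+y_{m-q_1}+y_{m-q_2}-y_{m-q_3}\big)+\epsilon_m\Big\rfloor. \tag{9}$$

Whenever $m=iQ+t$ with $i\in\mathbb Z$ and $|t|\le3Q/4$, put $\chi=y_m-i+1$. An integer sequence is in *mode* $\iota\in\{0,1\}$ if always $\chi\in\{0,1\}$ and

- $\chi=1$ for $t\ge0.1$;
- $\chi=0$ for $t\in[-4.8,-0.1]$ and for $t\le-8.2$;
- in mode 0, $\chi=0$ for all $t\le-0.1$;
- in mode 1, $\chi=1$ for $t\in[-7.8,-5.2]$.

If $m$ has two such representations, both have $|t|\ge Q/4$ and prescribe the same value of $y_m$. It therefore suffices to check a representation with $|t|\le Q/2$, and sequences in both modes exist.

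**Lemma D1.** *If $(y_{m'})_{m'<m}$ is in mode $\iota$ and $y_m$ is given by (9), then $(y_{m'})_{m'\le m}$ is in mode $\iota$.*

*Proof.* Write $m=iQ+t$ with $|t|\le Q/2$. Represent $m-q_1$, $m-q_2$ and $m-q_3$ using the integers $i-1$, $i-1$ and $i-2$. Their local times are within $0.02$ of $t+\frac12$, $t-\frac12$ and $t+5$.

Let $\chi_1,\chi_2,\chi_3$ be the corresponding values, and put $\Sigma=\chi_1+\chi_2-\chi_3$. Then (9) becomes
$$y_m=i+\big\lfloor(1-h)t/Q+h\Sigma+\epsilon_m\big\rfloor.$$
The argument of the floor lies in $(-1,1)$, so $\chi\in\{0,1\}$. Since $hQ_0/(1-h)=8$, we have $\chi=1$ if $t+8\Sigma\ge0.02$, and $\chi=0$ if $t+8\Sigma\le-0.02$. The cases are as follows.

| Range of $t$ | Known values | $\Sigma$ | $\chi$ |
|---|---|---|---|
| $t\ge0.1$ | $\chi_1=1$ | $\ge0$ | 1 |
| $[-4.8,-0.1]$ | $\chi_3=1$, $\min(\chi_1,\chi_2)=0$ | $\le0$ | 0 |
| $t\le-8.2$ | $\chi_2=0$ | $\le1$ | 0 |
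| mode 0, $t<-4.8$ | $\chi_1=\chi_2=0$ | $\le0$ | 0 |
| mode 1, $[-7.8,-5.2]$ | $\chi_3=0$, $\max(\chi_1,\chi_2)=1$ | $\ge1$ | 1 |

∎

In both modes,
$$|y_m-y_{m-1}|\le1,\qquad-\tfrac32\le y_m-m/Q\le\tfrac12. \tag{10}$$
In mode 0 the sequence never decreases. In mode 1 it decreases at some $m\in[iQ-8,iQ]$ for every $i$.

### E. Realization of the recursion by a network

We now prove Theorem 3. Choose $Q_0$ so large that $h<\varepsilon$, and put $J=2q_3-1$. Let $\Lambda$ be large and $\eta=1/\Lambda$. Constants in $O(\eta)$ depend only on $Q_0$, and in particular not on time.

#### 1. The weights

The network consists of a pacemaker $\mathsf P$, a clock $\mathsf C$, two gates $\mathsf G_1,\mathsf G_0$, register units $0,\dots,J$ and a read-out $\mathsf R$. Only $\mathsf P$ is driven, and it has no incoming synapses. Each other unit has a scale $G_i$, normalized weights $\tilde w_{ij}$ and a normalized rate $\omega_i$.

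| Unit $i$ | $G_i$ | Non-zero $\tilde w_{ij}$, $j\ne\mathsf P$ | $\omega_i$ |
|---|---|---|---|
| $\mathsf C$ | $1$ | none | $1$ |
| $\mathsf G_1$ | $\Lambda^{J+2}$ | $-1$ from $\mathsf C$ | $1$ |
| $\mathsf G_0$ | $\Lambda^{J+1}$ | $-3$ from $\mathsf G_1$ | $1$ |
| $1\le i\le J$ | $\Lambda^{J+1-i}$ | $-1$ from $i-1$; $-200$ from $\mathsf G_{i\bmod2}$ | $2$ |
| $0$ | $1$ | $-h$ from $2q_1-1$ and from $2q_2-1$; $+h$ from $J$; $-200$ from $\mathsf G_0$ | $1+1/Q_0$ |
| $\mathsf R$ | $\Lambda^{-1}$ | $-1$ from $0$ | $1.1-1/Q_0$ |

Let each listed $\tilde w_{ij}$ and each $\omega_i$ deviate from its table value by less than $\eta$, except that $\omega_{\mathsf C}=1$. For $0<\alpha<\Lambda^{-J-3}$, define
$$w_{ij}=\tilde w_{ij}\frac{G_i}{G_j},\qquad w_{i\mathsf P}=\alpha G_i\beta_i,\qquad\beta_i=\omega_i-\sum_{j\ne\mathsf P}\tilde w_{ij}\omega_j.$$
Let $\mathcal W$ be the resulting set of matrices.

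All $\beta_i$ are positive. The units $\mathsf P$ and $J$ are excitatory, $\mathsf R$ has no outgoing synapses, and all other units are inhibitory. Every weight except those of $\mathsf C\to\mathsf G_1$ and $0\to1$ is $O(\eta)$. The rates are $r_{\mathsf P}=u_0$ and $r_i=u_0\alpha G_i\omega_i>0$.

The only cycles are $0\to1\to\dots\to2q_\nu-1\to0$ for $\nu=1,2,3$. Their absolute weight products are $h_\nu=h+O(\eta)$. Since they share a vertex,
$$\det(\mathrm{Id}-t|W|)=1-\sum_\nu h_\nu t^{2q_\nu}>0\qquad(0\le t\le1).$$
The Perron–Frobenius theorem gives $\rho(|W|)<1$. This proves conclusions 1–3 for large $\Lambda$.

The parameters can be recovered continuously from $W$, using $\alpha=w_{\mathsf{CP}}$ and $\omega=(\mathrm{Id}-\tilde w)^{-1}\beta$. Hence $\mathcal W$ is open.

Fix $W\in\mathcal W$. Start with $n_{\mathsf P}(0)=0$ and $c_{\mathsf P}\in(0,1)$, and measure time by $\tau(s)=\alpha n_{\mathsf P}(s)$. Define the *lead* $d_i=n_i/G_i-\omega_i\tau$. For $i\ne\mathsf P$, equation (4) gives exactly
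$$\frac{x_i}{G_i}=\omega_i\tau+\phi_i,\qquad\phi_i=\frac{c_i}{G_i}+\sum_{j\ne\mathsf P}\tilde w_{ij}d_j. \tag{11}$$
Each value of $c_i/G_i$ prescribed below may be varied by less than $\eta$.

#### 2. Clock and gates

Give $\mathsf C,\mathsf G_1,\mathsf G_0$ the initial count $0$, and set $c_i/G_i$ to $0,-1,-1$ respectively. Then $n_{\mathsf C}=\lfloor\tau+O(\eta)\rfloor$. For either gate, (4) and $G_i\ge\Lambda$ imply
$$d_i(s)=\max\Big\{-\omega_i\tau(s),\ \max_{s'<s}\big[\phi_i(s')-\omega_i(\tau(s)-\tau(s'))\big]\Big\}+O(\eta).$$
When $\phi_i$ is bounded, only bounded time differences matter in this formula. We may then replace $\omega_i$ by $1$.

For $\mathsf G_1$ we have $\phi=\tau-n_{\mathsf C}-1+O(\eta)$. Up to $O(\eta)$, the maximum comes from the present, or from the last clock spike or the start. Thus $d_{\mathsf G_1}=-\operatorname{dist}(\tau,\mathbb Z)+O(\eta)$.

For $\mathsf G_0$ it follows that $\phi=3\operatorname{dist}(\tau,\mathbb Z)-1+O(\eta)$. Up to $O(\eta)$, its lead is the 1-periodic function equal to $-\tau$ on $[-\frac12,\frac14]$ and to $3\tau-1$ on $[\frac14,\frac12]$.

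Put $\theta_j=\frac14$ for even $j$ and $\theta_j=\frac12$ for odd $j$. We have shown that the gate of register unit $j$ has the lead
$$\psi_j(\tau)-\theta_j+O(\eta), \tag{12}$$
where $\psi_j$ is 3-Lipschitz, vanishes on $\theta_j+\mathbb Z$, and satisfies $\psi_j(\tau)\ge\operatorname{dist}(\tau,\theta_j+\mathbb Z)$.

#### 3. The register

For $m\ge0$, *window $m$* of unit $j$ consists of the generations with $|\tau-m-\theta_j|\le0.1$. Windows of even and odd units are disjoint. Let $n_j^m$ be the count just after this window, let $n_j^{-1}=n_j(0)$, and put
$$\Delta_j^m=n_j^m/G_j-\omega_j(m+\theta_j).$$

Define $Q=Q_0+O(\eta)$ by $\omega_0=1+1/Q$. Choose a history $(y_m)_{m<0}$ in mode $\iota$. Set $n_0(0)=y_{-1}-1$, and define $y_m=n_0^m-m$ for $m\ge0$. Then
$$\Delta_0^m=y_m-m/Q-\omega_0/4, \tag{13}$$
and we use this formula as a definition for $m<-1$. Choose the other initial counts so that
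$$\Delta_j^m=(-1)^j\Delta_0^{\,m-\lfloor j/2\rfloor}+O(j\eta) \tag{14}$$
holds for $m=-1$.

Below, $l$ ranges over the register units presynaptic to $j$. They have the opposite parity, and $\sum_l|\tilde w_{jl}|\le1+\eta$. Put $(m',b_j)=(m,\frac14)$ for odd $j$ and $(m',b_j)=(m-1,\frac34)$ for even $j$. Thus window $m'$ of $l$ precedes window $m$ of $j$ by the time $b_j$. Prescribe
$$\frac{c_j}{G_j}=\gamma_j-200\,\theta_j+b_j\sum_l\tilde w_{jl}\omega_l,$$
where $\gamma_j=0$ for $j\ge1$ and $\gamma_0=h-5h/Q-(1-h)\omega_0/4$. Note that $|\gamma_0|<\frac12$. Equations (11) and (12) give
$$\phi_j=\gamma_j-200\,\psi_j(\tau)+\sum_l\tilde w_{jl}(d_l+b_j\omega_l)+O(\eta). \tag{15}$$

**Lemma E1.** *For large $\Lambda$, register units fire only in their windows and satisfy $|d_j|\le5$. Equation (14) holds for all $m\ge-1$, and $(y_m)$ stays in mode $\iota$. Each unit $j\ge1$ fires in each of its windows.*

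*Proof.* We use induction on the generations, assuming the statements about $\Delta$ and $y$ for all completed windows. By (10), (13) and (14), all values $\Delta_j^m$ obtained so far have modulus at most $1.8$. In particular $|d_j|\le5$ initially.

*Outside a window.* Here $\psi_j\ge0.1$, so (15) gives $\phi_j<-12<d_j$. Thus $x_j<n_j$, and unit $j$ does not fire. This also shows that the initial register potentials are below threshold.

*Inside window $m$.* The presynaptic register units are silent. With $\xi=\tau-m-\theta_j$, we therefore have $d_l+b_j\omega_l=\Delta_l^{m'}-\omega_l\xi$, and
$$\frac{x_j}{G_j}=\omega_j(m+\theta_j)+\gamma_j+\sum_l\tilde w_{jl}\Delta_l^{m'}+\Big[\Big(\omega_j-\sum_l\tilde w_{jl}\omega_l\Big)\xi-200\,\psi_j\Big]+O(\eta).$$
The square bracket is at most $5|\xi|-200|\xi|\le0$. Hence $x_j/G_j\le\omega_j(m+\theta_j)+2$. Together with $n_j\ge n_j^{m-1}$, this keeps $|d_j|\le5$ during the window.

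*At the end of the window.* At some generation $|\xi|\le\alpha$, and there the bracket is $O(\eta)$. Thus $n_j^m=\max\{n_j^{m-1},\lfloor X_j\rfloor\}$, where the peak input satisfies
$$\frac{X_j}{G_j}=\omega_j(m+\theta_j)+\gamma_j+\sum_l\tilde w_{jl}\Delta_l^{m'}+O(\eta). \tag{16}$$

For $j\ge1$ we have $G_j\ge\Lambda$, so
$$\Delta_j^m=\max\big\{\Delta_j^{m-1}-\omega_j,\ -\Delta_{j-1}^{m'}+O(\eta)\big\}.$$
Consecutive values of $\Delta_0$ differ by less than $1.1$, while $\omega_j=2+O(\eta)$. By (14), the second term exceeds the first by at least $0.8$. So unit $j$ fires, and (14) holds for the new window. The copying step adds one error $O(\eta)$, with a constant independent of $m$.

For $j=0$, equation (14) gives $\Delta^{m-1}_{2q_\nu-1}=-\Delta_0^{m-q_\nu}+O(\eta)$. Insert this and (13) into (16), and use $q_1+q_2-q_3=5$ and the definition of $\gamma_0$. The result is
$$X_0=m+(1-h)\frac mQ+h\big(1+y_{m-q_1}+y_{m-q_2}-y_{m-q_3}\big)+O(\eta).$$
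By Lemma D1, the value $\lfloor X_0\rfloor-m$ continues the sequence in mode $\iota$. By (10) it is at least $y_{m-1}-1$, so $\lfloor X_0\rfloor\ge n_0^{m-1}$. Hence this value equals $y_m$.

In both cases $|\Delta_j^m|\le1.8$, which keeps $|d_j|\le5$ until the next window. Errors accumulate over at most $J$ copying steps before they enter Lemma D1, so one choice of $\Lambda$ works for all time. ∎

Unit $0$ therefore fires $1+y_m-y_{m-1}\in\{0,1,2\}$ times in window $m$. In mode 0 it never skips a window. In mode 1 it skips windows with bounded gaps.

#### 4. The read-out

Start $\mathsf R$ with count $0$ and a potential $u_{\mathsf R}\in(0,1)$. Then
$$x_{\mathsf R}(s)=u_{\mathsf R}+\eta\big(Z(s)-Z(0)\big),\qquad Z=\beta_{\mathsf R}\tau-|\tilde w_{\mathsf R0}|\,n_0,$$
where $\beta_{\mathsf R}=2.1+O(\eta)$ and $|\tilde w_{\mathsf R0}|=1+O(\eta)$. The specified pair of units is $\{1,\mathsf R\}$.

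*Mode 0.* For each $m$, unit $0$ fires at some generation $s_0$ with $\tau(s_0)\in[m+0.15,m+0.35]$. For all $s>s_0$ with $\tau(s)\le m+0.61$,
$$Z(s)-Z(s_0)\le2.1\cdot0.46-1+O(\eta)<0.$$
By (4), $\mathsf R$ does not fire at these generations. Unit $1$ fires only when $\tau\in[m+0.4,m+0.6]$ for some $m$, and $\tau$ changes by at most $\alpha$ in one avalanche. Hence no assembly contains both units.

*Mode 1.* Suppose that unit $0$ skips window $m$. Let $\tau(s)\in[m+0.39,m+0.61]$ and $s'<s$. If $\tau(s')>m-0.65$, then $n_0(s')=n_0(s)$. Otherwise $\tau(s')\in(m-i-0.65,\,m-i+0.35]$ for some integer $i\ge1$. In that case $n_0(s)-n_0(s')\le2i$ and $\tau(s)-\tau(s')\ge i$. In both cases $Z(s')\le Z(s)$, so $x_{\mathsf R}(s)$ equals its running maximum.

Choose an avalanche in which unit $1$ fires during its window $m$. It starts with a pacemaker spike, which raises this running maximum by $w_{\mathsf{RP}}$. The unit $\mathsf R$ joins the avalanche if an integer is crossed.

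Since $\mathsf R$ influences no other unit, the choice of this avalanche does not depend on $u_{\mathsf R}$. If $u_{\mathsf R}$ is uniform and independent of the other initial potentials, the crossing has probability $w_{\mathsf{RP}}>0$. Skipped windows recur after boundedly many input steps. The expected number of assemblies containing $\{1,\mathsf R\}$ therefore grows at least linearly in time.

#### 5. The two equilibria

The initial states prescribed for mode $\iota$ form an open box $O_\iota\subset C$. Their orbits stay in one bounded set. Indeed, $u_{\mathsf P}\in[0,1)$, and $u_i=G_i(\phi_i-d_i)$ is bounded for the clock, the gates and the register. For the read-out, $Z-\omega_{\mathsf R}\tau$ is bounded and $\omega_{\mathsf R}>0$, so $x_{\mathsf R}$ stays within a bounded distance of its running maximum.

Start from the uniform distribution on $O_\iota$. Each iterate of $T_{\mathsf P}$ is a piecewise translation that can merge only states of equal phase. The box $O_\iota$ contains boundedly many states of any one phase. The densities of the iterated distributions are therefore uniformly bounded and have a common bounded support.

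A subsequence of their Cesàro averages converges weakly in $L^2$ to the density of an invariant probability measure $\mathbf P_\iota$. Probabilities of all measurable events converge along this subsequence. By the previous subsection, the assembly contains $\{1,\mathsf R\}$ with probability zero under $\mathbf P_0$ and with positive probability under $\mathbf P_1$. This completes the proof of Theorem 3. ∎

*Proof of Corollary 4.* Take the set $\mathcal W$ of Theorem 3 with parameter $\frac12$. For small $u_0$, choose $\kappa_i\in(2u_0,3u_0)$ and define $W'$ by
$$\mathrm{Id}-W'=\operatorname{diag}(\kappa)(\mathrm{Id}-W),\qquad W\in\mathcal W.$$
Since $W$ has zero diagonal, these matrices form an open set in the sign pattern enlarged by positive self-couplings.

The change of variables $1-u_i'=\kappa_i(1-u_i)$ conjugates the network $W'$ with input $u_0$ to the network $W$ with input $u_0/\kappa_{\mathsf P}\in(\frac13,\frac12)$. It preserves all spikes, so $r>0$ and conclusion 4 carry over.

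Condition (1) holds because
$$u_0+1-\kappa_i+\tfrac12\kappa_i<1\qquad\text{and}\qquad|W'|v=v-\kappa<v,$$
where $v=(\mathrm{Id}-|W|)^{-1}\mathbf 1$. Finally, $\|W'\|\le1+3u_0\|W\|$ and $\|(W')^-\|\le3u_0\|W\|$. Since $\mathcal W$ is bounded, the required inequalities hold for small $u_0$. ∎
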